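\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fopt}{f^{(\text{opt})}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Proj}{\operatorname{Proj}}

\title{Convergence Time of Time-Average Optimization under Almost Every Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In time-average optimization, one decision per slot is drawn from a possibly non-convex set so that the average decision solves a convex program. The constant-stepsize dual subgradient algorithm, with averaging delayed past a transient, is known to converge in $O(1/\epsilon^{1.5})$ slots when the dual function falls off quadratically from a unique maximizer. This paper determines how far that bound can be improved on typical problems. We fix a problem with a Slater point, slightly perturb its constraint levels and the position of its decision set, and start the algorithm from zero multipliers. For almost every perturbation, the $O(1/\epsilon^{1.5})$ bound holds without any assumption on the dual function, and it improves to $O(1/\epsilon)$ when the data are semialgebraic. The main result is that the exponent $1.5$ cannot be lowered in general. There is one problem in $\R^{12}$ such that, for almost every small perturbation, the algorithm needs $\Omega(\epsilon^{-1.5}/\log^4(1/\epsilon))$ slots before its uniform time average becomes and remains $\epsilon$-optimal. This holds for every constant stepsize up to $1$ and every starting time of the average. The constants in all these bounds depend on the perturbed problem.
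\end{abstract}

\section{INTRODUCTION}

Many network control problems restrict each decision to a non-convex set, such as a list of transmission modes, while performance depends only on the average decision. Supittayapornpong, Huang, and Neely \cite{SHN} solve such problems by a dual subgradient algorithm with stepsize $1/V$. Its convergence time is $O(1/\epsilon^2)$ in general. When the Lagrange multiplier is unique and averaging starts after a transient phase, they obtain $O(1/\epsilon)$ for a \emph{locally-polyhedral} dual function and $O(1/\epsilon^{1.5})$ for a \emph{locally-smooth} one, meaning one that falls off at least quadratically. They regard uniqueness as a mild requirement in practice. This raises the question of how fast the algorithm is on a typical problem.

The exponent $1.5$ comes from allowing the multipliers to wander at distance $1/\sqrt V$ from the optimum. In stochastic systems, noise produces wandering of this size, and the same exponent appears there \cite{SN,Gao}. The algorithm in \cite{SHN} has no noise. One might therefore expect that its multipliers eventually settle, or at least that a random perturbation of the data would destroy any slow example. We show that both expectations hold for semialgebraic problems and fail in general.

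The two conditions on the dual function originate in \cite{HN}. Faster rates for strongly convex programs are given in \cite{YN}. Converse results on convergence time in \cite{Neely1,Neely2} rely on random channels with unknown statistics. Deterministic lower bounds under growth conditions, such as \cite{Wang}, concern function values and let the dimension grow with the horizon. Recent work on the constant-stepsize subgradient method gives sharp worst-case bounds on the last-iterate value in fixed dimension \cite{Beretta} and on the distance to the optimal set \cite{Dwork}. We know of no earlier example in which one deterministic problem forces the exponent $1.5$ at all small accuracies, with or without perturbation.

Our upper bounds build on known geometry. Quadratic growth under almost every linear perturbation is a standard consequence of Alexandrov's theorem, and semialgebraic problems generically also have a smooth active manifold \cite{BDL,DIL}. The idea of treating subgradient steps as approximate gradient steps along that manifold is from \cite{BHS,DDJ}. We apply it with a constant stepsize to control the primal averages.

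This paper makes the following contributions. Each holds under the standing assumptions of Section \ref{sec:setup}, for almost every small perturbation.
\begin{enumerate}
\item The uniqueness and locally-smooth assumptions of \cite{SHN} hold automatically, so the convergence time is $O(1/\epsilon^{1.5})$ (Theorem \ref{thm:general}).
\item The convergence time is $O(1/\epsilon)$ for semialgebraic data, which is the best possible order for that class. It is $O(\epsilon^{-1}\log(1/\epsilon))$ for data definable in an o-minimal structure, such as a finite decision set with logarithmic utilities (Theorem \ref{thm:tame}).
\item On one explicit problem in $\R^{12}$, with an infinite decision set and a piecewise-linear objective, the convergence time is $\Omega(\epsilon^{-1.5}/\log^4(1/\epsilon))$. The bound holds even if $V\ge1$, the starting time, and the tie-breaking are chosen with full knowledge of the perturbation and of $\epsilon$ (Theorem \ref{thm:lower}).
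\end{enumerate}

Section \ref{sec:setup} defines the perturbed problems. Sections \ref{sec:general} and \ref{sec:tame} prove the upper bounds. Section \ref{sec:lower} constructs the slow problem, and Section \ref{sec:conclusion} concludes.

\section{TIME-AVERAGE OPTIMIZATION}
\label{sec:setup}

\subsection{Perturbed problems}

Let $\set X\subset\R^I$ be compact, and let $\set Y$ be a compact convex set whose interior contains the convex hull $\overline{\set X}$. Let $f,g_1,\dotsc,g_J$ be convex and $M$-Lipschitz on $\set Y$. Assume the Slater condition: some $\hat x\in\overline{\set X}$ has $g_j(\hat x)<0$ for all $j$. For $b=(b^g,b^x)\in\R^J\times\R^I$, consider
\begin{align}
\label{eq:problem}
\text{Minimize}\quad & f(\bar x)\\
\text{Subject to}\quad & g_j(\bar x)+b^g_j\le0 && j\in\{1,\dotsc,J\}\notag\\
& x(t)\in\set X+b^x && t\in\{0,1,2,\dotsc\},\notag
\end{align}
where $\bar x$ is the limiting average of $x(t)$. In a network, $b$ can represent changes in budgets and arrival rates. We take $b$ in an open ball $\set B$ about $0$ on which the assumptions above remain valid. ``Almost every'' refers to Lebesgue measure on $\set B$. The optimal value is $\fopt(b)$, or simply $\fopt$.

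\subsection{The algorithm and its convergence time}

Write $\lambda=(w,z)\in\Pi=\R^J_+\times\R^I$. The algorithm of \cite{SHN} has a parameter $V\ge1$. Starting from $\lambda(0)=0$, it computes
\begin{align*}
x(t)&\in\operatorname*{argmin}_{x\in\set X+b^x} z(t)^\top x,\qquad
y(t)\in\operatorname*{argmin}_{y\in\set Y}\,[f(y)+w(t)^\top g(y)-z(t)^\top y],\\
h(t)&=\bigl(g(y(t))+b^g,\ x(t)-y(t)\bigr),\qquad
\lambda(t+1)=\Proj_\Pi[\lambda(t)+h(t)/V].
\end{align*}
A \emph{run} is any sequence obeying these rules. The dual function is
\[
d_b(\lambda)=\min_{x\in\set X,\,y\in\set Y}\,[f(y)+w^\top g(y)+z^\top(x-y)]+b^\top\lambda .
\]

Let $\bar x(t_0,t)$ be the average of $x(t_0),\dotsc,x(t-1)$, and define
\[
\err(t_0,t)=\max\Bigl\{f(\bar x(t_0,t))-\fopt,\ \max_j\,[g_j(\bar x(t_0,t))+b^g_j]\Bigr\}.
\]
The \emph{convergence time} $T_b(\epsilon)$ is the least $N$ for which some $V\ge1$, some run, and some $t_0<N$ give $\err(t_0,t)\le\epsilon$ for all $t\ge N$. This definition allows every choice to be optimized, which strengthens the lower bound. Our upper bounds hold for every run with the stated $V$.

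\subsection{Known bounds}

The following facts are from \cite[Section II, Theorem 1, Lemmas 1 and 2]{SHN}. The function $d_b$ attains its maximum $\fopt$ over $\Pi$, and its maximizers are the Lagrange multipliers. There are constants $C,D$, independent of $V\geq1$, with $\norm{h(t)}^2\le2C$ and $\norm{\lambda(t)}\le D$. For every multiplier $\lambda^*$,
\begin{equation}
\label{eq:move}
\norm{\lambda(t+1)-\lambda^*}^2\le\norm{\lambda(t)-\lambda^*}^2-\frac2V[\fopt-d_b(\lambda(t))]+\frac{2C}{V^2}.
\end{equation}
Applying Theorem 1 of \cite{SHN} from slot $t_0$ gives
\begin{equation}
\label{eq:err}
\err(t_0,t)\le\frac CV+(D+M+1)\frac{V\norm{\lambda(t)-\lambda(t_0)}}{t-t_0}.
\end{equation}

\section{GENERAL CONVERGENCE RESULT}
\label{sec:general}

We use the locally-smooth property in the following form. For a multiplier $\lambda^*$ and some $L>0$,
\begin{equation}
\label{eq:growth}
\fopt-d_b(\lambda)\ge L\norm{\lambda-\lambda^*}^2\quad\text{for }\lambda\in\Pi\text{ with }\norm{\lambda-\lambda^*}\le\norm{\lambda^*}+1 .
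\end{equation}
By concavity, \eqref{eq:growth} implies both the uniqueness and the locally-smooth assumptions of \cite{SHN}.

\begin{lemma}
\label{lem:contract}
If \eqref{eq:growth} holds and $V\ge\max\{1,2L,C/L\}$, then for all $t$,
\[
\norm{\lambda(t)-\lambda^*}^2\le e^{-2Lt/V}\norm{\lambda^*}^2+C/(LV).
\]
\end{lemma}
\begin{IEEEproof}
The bound holds at $t=0$. If it holds at $t$, then \eqref{eq:growth} applies to $\lambda(t)$. Inequality \eqref{eq:move} then gives $\norm{\lambda(t+1)-\lambda^*}^2\le(1-2L/V)\norm{\lambda(t)-\lambda^*}^2+2C/V^2$, which yields the bound at $t+1$.
\end{IEEEproof}

\begin{theorem}
\label{thm:general}
For almost every $b\in\set B$, property \eqref{eq:growth} holds and $T_b(\epsilon)=O(1/\epsilon^{1.5})$. The bound is achieved with $V=\Theta(1/\epsilon)$.
\end{theorem}
\begin{IEEEproof}
The function $\fopt(b)=\max_{\lambda\in\Pi}[d_0(\lambda)+b^\top\lambda]$ is convex and finite on $\set B$. By Alexandrov's theorem \cite{EG}, it has a second-order expansion at almost every $b$. At such a point there are $\lambda^*$ and $K>0$ with
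\[
\fopt(b+e)\le\fopt(b)+e^\top\lambda^*+K\norm e^2
\]
for all small $e$. Hence, for $\lambda\in\Pi$,
\[
d_b(\lambda)=d_{b+e}(\lambda)-e^\top\lambda\le\fopt(b)-e^\top(\lambda-\lambda^*)+K\norm e^2 .
\]
On any bounded set of $\lambda$ we may take $e=2L(\lambda-\lambda^*)$ with $L\le1/(4K)$ small enough. This gives $d_b(\lambda)\le\fopt(b)-L\norm{\lambda-\lambda^*}^2$. So $\lambda^*$ is the only possible maximizer, and \eqref{eq:growth} holds.

For large $V$, Lemma \ref{lem:contract} gives $\norm{\lambda(t)-\lambda^*}=O(1/\sqrt V)$ from some $t_0=O(V\log V)$ on. By \eqref{eq:err}, $\err(t_0,t)=O(1/V+\sqrt V/(t-t_0))$. Take $V=\Theta(1/\epsilon)$.
\end{IEEEproof}

\section{CONVERGENCE FOR DEFINABLE PROBLEMS}
\label{sec:tame}

In this section, $\set X,\set Y,f,g$ are definable in an o-minimal expansion of the real field \cite{DM}. Examples are semialgebraic data and data built from polynomials, $\exp$, and $\log$. Constants may depend on $b$.

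Put $F_b=-d_b$, defined by the same formula on all of $\R^{J+I}$. It is convex, Lipschitz, and definable, and $-h(t)\in\partial F_b(\lambda(t))$.

\subsection{The active manifold}

By \cite[Theorem 1]{BHS}, $\R^{J+I}$ has a finite partition into definable $C^2$ manifolds, on each of which $F_0$ is $C^2$, with the following property. Each point of a piece $\set M$ has a neighborhood and a constant $K$ such that
\begin{equation}
\label{eq:verdier}
\norm{\Proj_{T_\mu\set M}s-\nabla_{\set M}F_0(\mu)}\le K\norm{\lambda-\mu}\quad\text{for all }s\in\partial F_0(\lambda),
\end{equation}
whenever $\mu\in\set M$ and $\lambda\notin\set M$ lie in that neighborhood. Here $T_\mu\set M$ is the tangent space and $\nabla_{\set M}$ is the gradient along $\set M$.

For $\lambda\in\set M$, the subgradient inequality gives $\Proj_{T_\lambda\set M}s=\nabla_{\set M}F_0(\lambda)$. So \eqref{eq:verdier} holds for these $\lambda$ too, by $C^2$ smoothness. Inequality \eqref{eq:verdier} is unchanged when $F_0$ is replaced by $F_b$, and it passes to $C^2$ submanifolds of $\set M$. We can therefore refine the partition so that every piece meeting $\Pi$ lies in one relatively open face of $\Pi$.

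Let $\set M$ be the piece containing the multiplier $\lambda^*$. Write $\lambda-\lambda^*=u+v$, with $u$ tangent and $v$ normal to $\set M$ at $\lambda^*$.

\begin{lemma}
\label{lem:sharp}
For almost every $b$, there is $\rho>0$ such that $F_b(\lambda)\ge F_b(\lambda^*)+\rho\norm v$ for all $\lambda\in\Pi$.
\end{lemma}
\begin{IEEEproof}
Let $G$ equal $F_0$ on $\Pi$ and $+\infty$ elsewhere. Consider a point $\lambda$ of any piece $\set M'\subset\Pi$. The normal cone of $\Pi$ at $\lambda$ is orthogonal to $T_\lambda\set M'$. Thus $\partial G(\lambda)$ lies in the affine space $\nabla_{\set M'}F_0(\lambda)+(T_\lambda\set M')^\perp$, which has dimension $J+I-\dim\set M'$.

The boundary of $\partial G(\lambda)$ in that space is empty or has smaller dimension. By the dimension formula for definable families \cite{DM}, the union of these boundaries over all $\lambda$ and all pieces has dimension less than $J+I$. It is therefore a null set.

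We have $b\in\partial G(\lambda^*)$. If $b$ avoids the null set, then $b+e\in\partial G(\lambda^*)$ for all normal vectors $e$ of length at most some $\rho>0$. The subgradient inequality with $e$ parallel to $v$ gives the claim.
\end{IEEEproof}

\subsection{The steady state}

\begin{lemma}
\label{lem:radius}
For almost every $b$ and all large $V$, we have $\norm{\lambda(t)-\lambda^*}=O(1/V)$ from some $t_0=O(V\log V)$ on.
\end{lemma}
\begin{IEEEproof}
Take $b$ satisfying Theorem \ref{thm:general} and Lemma \ref{lem:sharp}. Near $\lambda^*$, parametrize $\set M$ by $\Psi(u)=\lambda^*+u+\phi(u)$, where $\phi$ is $C^2$, takes normal values, and satisfies $\phi(u)=O(\norm u^2)$. Let $\varphi=F_b\circ\Psi$. By \eqref{eq:growth}, $\nabla\varphi(0)=0$ and all eigenvalues of $\nabla^2\varphi(0)$ are at least $2L$.

By Lemma \ref{lem:contract}, we may assume $\norm{\lambda(t)-\lambda^*}^2=O(1/V)$. Then
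\begin{equation}
\label{eq:nu}
\lambda(t+1)=\lambda(t)+h(t)/V+\nu(t),
\end{equation}
where the projection term $\nu(t)$ is supported on the coordinates with $w_j^*=0$. It is orthogonal to $\lambda^*$ and to all tangent spaces of $\set M$.

i) \emph{Normal component.} The point $\lambda^*+u(t)$ lies in $\Pi$, and $F_b(\lambda^*+u(t))\le F_b(\lambda^*)+O(1/V)$. Convexity and Lemma \ref{lem:sharp} give
\[
h(t)^\top v(t)\le F_b(\lambda^*+u(t))-F_b(\lambda(t))\le-\rho\norm{v(t)}+O(1/V).
\]
Since projection onto $\Pi$ is non-expansive,
\[
\norm{v(t+1)}^2\le\norm{\lambda(t+1)-\lambda^*-u(t)}^2\le\norm{v(t)}^2-\frac{2\rho}V\norm{v(t)}+O(1/V^2).
\]
Thus $\norm{v(t)}$ drops by at least $\rho/(2V)$ whenever it exceeds a suitable constant times $1/V$. Every step has length $O(1/V)$. So $\norm{v(t)}=O(1/V)$ after $O(V)$ more slots.

ii) \emph{Tangent component.} Define
\[
\tilde u(t)=D\Psi(u(t))^\top(\lambda(t)-\lambda^*)=u(t)+D\phi(u(t))^\top v(t).
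\]
By part i), both $\tilde u(t)-u(t)$ and $\lambda(t)-\Psi(u(t))$ are $O(1/V)$. Using \eqref{eq:nu} and then \eqref{eq:verdier},
\begin{align*}
\tilde u(t+1)-\tilde u(t)&=\tfrac1VD\Psi(u(t))^\top h(t)+[D\phi(u(t+1))-D\phi(u(t))]^\top v(t+1)\\
&=-\tfrac1V\nabla\varphi(\tilde u(t))+O(1/V^2).
\end{align*}
Hence $\norm{\tilde u(t+1)}\le(1-L/V)\norm{\tilde u(t)}+O(1/V^2)$ for large $V$. It follows that $\tilde u(t)=O(1/V)$ after $O(V\log V)$ more slots.
\end{IEEEproof}

\begin{theorem}
\label{thm:tame}
If the data are definable, then $T_b(\epsilon)=O(\epsilon^{-1}\log(1/\epsilon))$ for almost every $b\in\set B$, with $V=\Theta(1/\epsilon)$. If they are semialgebraic, then $T_b(\epsilon)=O(1/\epsilon)$ for almost every $b\in\set B$, with $V=1/(\epsilon\log(1/\epsilon))$.
\end{theorem}
\begin{IEEEproof}
Lemma \ref{lem:radius} and \eqref{eq:err} give $\err(t_0,t)=O(1/V+1/(t-t_0))$. This proves the first claim.

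For the second claim, let
\[
\chi(r)=\max_{\norm e\le r}\,[F_b(\lambda^*+2e)-2F_b(\lambda^*+e)+F_b(\lambda^*)].
\]
A finite convex function is approximated to first order by its directional derivative, uniformly over directions. So $\chi(r)=o(r)$. Since $\chi$ is semialgebraic, its Puiseux expansion gives $\chi(r)=O(r^{1+\gamma})$ for some $\gamma>0$. This is the semismoothness argument of \cite{BDL2}.

With $e=\lambda(t)-\lambda^*$, the subgradient inequality gives
\[
f(y(t))+\lambda^{*\top}h(t)-\fopt=F_b(\lambda^*)-F_b(\lambda^*+e)-h(t)^\top e\le\chi(\norm e).
\]
By \eqref{eq:nu}, the terms $\lambda^{*\top}h(\tau)$ for $t_0\le\tau<t$ sum to $V\lambda^{*\top}(\lambda(t)-\lambda(t_0))=O(1)$. The terms $x(\tau)-y(\tau)$ and $g_j(y(\tau))+b_j^g$ are handled in the same way: the first sum is $O(1)$, and the second is at most $O(1)$. Jensen's inequality and Lipschitz continuity now give
\[
\err(t_0,t)=O\bigl(V^{-1-\gamma}+1/(t-t_0)\bigr).
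\]
For the stated $V$, we have $V^{-1-\gamma}=o(\epsilon)$ and $t_0=O(1/\epsilon)$.
\end{IEEEproof}

The order $1/\epsilon$ cannot be improved for this class. Take $\set X=\{-1,1\}$, $\set Y=[-2,2]$, $f(x)=\abs x$, $g_1=-1$, and $\norm b<1/2$, so that $\fopt=0$. Consecutive partial sums of decisions differ by at least $1/2$. One of $\err(t_0,N)$ and $\err(t_0,N+1)$ is therefore at least $1/(4(N+1))$.

\section{A PROBLEM WITH PERSISTENT OSCILLATION}
\label{sec:lower}

The construction has a slow multiplier $u$ and four fast ones. The fast multipliers lock onto a cycle of period two, whatever the perturbation. The decisions that drive $u$ are restricted to a lattice of spacing about $1/\sqrt V$, so the algorithm must keep switching between lattice points. The fast multipliers remember the last choice and slightly favor repeating it. Each switch therefore comes late, and $u$ never settles. The effect resembles the dead bands caused by rounding in recursive digital filters \cite{Jackson}. Here it has to arise from one convex program at every stepsize.

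Fix a sufficiently small absolute constant $\theta>0$. Terms written $O(\theta^k)$ have absolute constants. The symbols $K$ and $\kappa$ denote positive constants that may depend on $\theta$ and $b$, but not on $V$, on the run, or on time. Time indices are written as subscripts where convenient.

\subsection{The problem}

Let $\sigma\in\{1,4\}$. For each integer \emph{level} $\ell\ge\theta^{-3}$, define
\[
\sigma_\ell=\sigma16^{-\ell},\qquad a_\ell=\frac{2\sqrt{\theta\sigma_\ell}}{\ell},\qquad c_\ell=\sum_{k>\ell}\frac{\sigma_k}{k(k-1)} .
\]
A decision of level $\ell$ is specified by a \emph{side} in $\{1,2\}$, reals $p,s\in[-\theta,\theta]$, and integers $m\equiv n\pmod 2$ such that
\[
q=m/\ell\in[-\theta,\theta],\qquad r=na_\ell\in[-1,1].
\]
On side 1, put
\[
\xi=\Bigl(1+\tfrac1\ell-E,\ -1-\tfrac1\ell+p,\ q,\ s\Bigr),\qquad E=\frac{p^2}2+\frac{s^2}{2(1+\theta)}+\theta q^2 .
\]
On side 2, swap the first two entries of this vector and also the last two. The decision is
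\[
x=(c_\ell+r^2/2,\ -\xi,\ -r)\in\R^6 .
\]
We also allow level $\ell=\infty$, where $1/\ell=c_\ell=0$ and $q,r$ are arbitrary in their intervals. These decisions form a compact set $\set X_\sigma$.

Take $\set X=\set X_1\times\set X_4$ and $\set Y=[-2,2]^{12}$, with the single inactive constraint $g_1=-1$. The objective is the sum over the two blocks of
\[
x_0+2(\abs{x_1}+\dotsb+\abs{x_5}).
\]
Then $w(t)=0$ for all $t$, and the two blocks evolve independently. Within a block, write the translation as $(b_0,b_v,b_u)$ and the multiplier as $z=(z_0,\zeta,u)$, where $b_v,\zeta\in\R^4$.

The convex hull of the vectors $\xi$ of level $\infty$ contains a ball of some radius $2\rho$ about $0$. Indeed, averaging $\pm(1,-1,0,0)$ with vectors of the opposite side produces smooth curves through $0$ tangent to all four axes. So no hyperplane supports the hull at $0$. Let $\set B$ have radius $\min\{\rho,\theta^3\}$.

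\begin{lemma}
\label{lem:basic}
For every $b\in\set B$, property \eqref{eq:growth} holds, with $L$ independent of $b$ and with $z^*=(1,0,b_u)$ in each block. There is $V_0$, depending only on $\theta$, such that the following hold in each block for $V\ge V_0$. For all $t$, the vector $v=V\zeta$ and the scalar $u$ satisfy
\begin{equation}
\label{eq:update}
v_{t+1}=v_t-\xi_t+b_v,\qquad u_{t+1}=u_t-(r_t-b_u)/V .
\end{equation}
For $t\ge KV$, we have $\abs{z_0-1}\le3/V\le\theta^3$ and $\abs u\le1/4$. Finally, if $\ell_\tau$ is the level used in slot $\tau$, then
\begin{equation}
\label{eq:errlow}
\err(t_0,t)\ge\frac1{t-t_0}\Bigl[\sum_{\tau=t_0}^{t-1}c_{\ell_\tau}+V\abs{u_t-u_{t_0}}\Bigr].
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $r^2/2\ge b_u^2/2+b_u(r-b_u)$, the objective of a block at any average of decisions is at least
\begin{equation}
\label{eq:block}
b_0+b_u^2/2+\overline{c_\ell}+\abs{\bar r-b_u}.
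\end{equation}
Mixing level-$\infty$ decisions with $r=b_u$ and $\bar\xi=b_v$ attains $b_0+b_u^2/2$. So this is the optimal value of the block.

In the dual function of the block, test a level-$\infty$ decision with $\zeta^\top(\xi-b_v)\ge\rho\norm\zeta$ and $r=b_u+e$, where $\abs e\le1/2$. Test $y=(\pm2,0,\dotsc,0)$ with the sign of $z_0-1$. Because $\abs{r^2/2+b_0}\le1$, the dual gap of the block is at least
\[
\abs{z_0-1}+\rho\norm\zeta+(u-b_u)e-e^2/2 .
\]
For $\norm{z-z^*}\le3$, choose $e=(u-b_u)/6$. The constraint adds $(1-b^g)w$ to the gap. As $\norm{\lambda^*}^2\le2.01$, this proves \eqref{eq:growth}.

For large $V$, Lemma \ref{lem:contract} gives $\norm{\lambda(t)-\lambda^*}^2\le3.01$ for all $t$. So $\abs u$ and all $\abs{\zeta_i}$ stay below $2$, which forces $y_1=\dotsb=y_5=0$ and proves \eqref{eq:update}. The same lemma gives the bound on $u$ for $t\ge KV$.

When $z_0\ne1$, we have $y_0=2\operatorname{sign}(z_0-1)$, so $z_0$ moves toward $1$ by at least $1/V$. It never moves by more than $3/V$. This gives the bound on $z_0$. Inequality \eqref{eq:errlow} follows from \eqref{eq:block} and \eqref{eq:update}, because the other block has a nonnegative objective gap.
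\end{IEEEproof}

Assume $V\ge V_0$ from now on, enlarging $V_0$ as a function of $\theta$ when needed.

\subsection{Transient phase}

For side 1, write $(P,A,R,S)=(v_1,v_2,v_3,v_4)$. For side 2, write $(P,A,R,S)=(v_2,v_1,v_4,v_3)$. In each slot the algorithm chooses a decision maximizing
\begin{equation}
\label{eq:score}
\frac1V\Bigl[(1+\tfrac1\ell)(P-A)+pA+qR+sS-PE\Bigr]+ur-z_0\Bigl(c_\ell+\frac{r^2}2\Bigr).
\end{equation}
Below, $P_t,A_t,R_t,S_t$ refer to the side chosen in slot $t$. Put $\hat q=R/(2\theta P)$.

\begin{lemma}
\label{lem:cycle}
After a number of slots depending only on $\theta$, the sides alternate and
\begin{gather*}
P=1+O(\theta^2),\quad A=O(\theta^2),\quad\abs{\hat q}\le0.6\theta,\quad\abs S\le0.8\theta,\\
p=A/P,\quad s=(1+\theta)S/P,\quad\abs{q-\hat q}\le1/\ell .
\end{gather*}
\end{lemma}
\begin{IEEEproof}
We compare only decisions with the same $\ell$ and $r$, so only the bracket in \eqref{eq:score} matters.

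i) \emph{Alternation.} Let $\Phi_t$ be the squared distance from $v_t$ to the nearer of $(1,0,0,0)$ and $(0,1,0,0)$. Then $\Phi_0=1$. Put $\Gamma=\abs A+\abs R+\abs S$.

While $\Phi_t\le2$, the largest bracket on a given side is $P-A+\theta\Gamma+O(\theta^2)$. The chosen decision therefore has $pA+qR+sS=\theta\Gamma+O(\theta^2)$. Comparing the two sides gives $2(P-A)\ge\theta(\abs P-\abs A)-O(\theta^2)$, so $P\ge A-O(\theta^2)$. Hence
\[
(P-1)^2+A^2+R^2+S^2\le\Phi_t+O(\theta^2).
\]
In the coordinates of the chosen side, $v_{t+1}=(P-1,\,A+1-p,\,R-q,\,S-s)+O(\theta^2)$. Measuring its distance to $(0,1,0,0)$ gives
\[
\Phi_{t+1}\le\Phi_t-2\theta\Gamma_t+O(\theta^2).
\]
If the side changes in the next slot, then $\Gamma_{t+1}\ge\abs{P_t-1}-O(\theta^2)$. Otherwise $\Gamma_{t+1}\ge1-\Gamma_t-O(\theta)$. In both cases,
\[
\Phi_{t+2}\le\Phi_t-2\theta\min\{1,\sqrt{\Phi_t}\}+O(\theta^2).
\]
By induction, $\Phi_t\le2$ for all $t$, and $\Phi_t=O(\theta^2)$ after $O(\theta^{-2})$ slots. From then on, the chosen side is that of the nearer point, and the sides alternate.

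ii) \emph{The bounds.} Now $P=1+O(\theta)$ and $A,R,S=O(\theta)$. The choices $p$ and $s$ are the projections of $A/P$ and $(1+\theta)S/P$ onto $[-\theta,\theta]$. Alternation gives
\begin{equation}
\label{eq:alt}
\begin{aligned}
P_{t+1}&=A_t-p_t+1+1/\ell_t+\beta_1,& A_{t+1}&=P_t+E_t-1-1/\ell_t+\beta_2,\\
R_{t+1}&=S_t-s_t+\beta_3,& S_{t+1}&=R_t-q_t+\beta_4,
\end{aligned}
\end{equation}
where the $\beta_i$ are entries of $b_v$ determined by the parity of $t$.

It follows that $\abs{A_{t+2}}\le\max\{\abs{A_t}-\theta,0\}+O(\theta^2)$. After $O(1)$ slots, $A=O(\theta^2)$, and then $P=1+O(\theta^2)$.

Next, $qR\ge0$, since $-q$ is also an admissible choice. Thus
\[
\abs{S_{t+1}}\le\max\{\abs{R_t},\theta\}+\theta^3,\qquad
\abs{R_{t+1}}\le\max\{\abs{S_t}-\theta,\theta^2\}+O(\theta^3).
\]
After $O(1)$ more slots, $\abs R\le\theta^2+O(\theta^3)$, so $\abs{\hat q}\le0.6\theta$. The bracket depends on $q$ through $-\theta P(q-\hat q)^2$. At a finite level, the admissible values of $q$ are spaced by $2/\ell$. Hence $\abs{q-\hat q}\le1/\ell$. Then \eqref{eq:alt} gives $\abs S\le0.8\theta$, and neither $p$ nor $s$ is clipped.
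\end{IEEEproof}

\subsection{Steady state phase}

The intervals $[\sigma_\ell/8,\sigma_\ell/2]$ of the two blocks cover all small positive numbers. Given $V$, fix a block and a level $\ell$ with
\begin{equation}
\label{eq:tuned}
\sigma_\ell/8\le1/V\le\sigma_\ell/2 .
\end{equation}
Write $a=a_\ell$. Then
\begin{equation}
\label{eq:sizes}
\ell=\Theta(\log V),\qquad a=\Theta\bigl(1/(\sqrt V\log V)\bigr),\qquad c_\ell\ge1/(16V\ell^2).
\end{equation}

\begin{lemma}
\label{lem:level}
For $t\ge KV$, this block uses only level $\ell$. The pair $(m_t,n_t)$ minimizes
\begin{equation}
\label{eq:round}
\omega_t(m-\mu_t)^2+(n-U_t)^2
\end{equation}
over all integers $m\equiv n\pmod2$, where $\mu_t=\ell\hat q_t$, $U_t=u_t/(z_0(t)a)$, and $\omega_t\in[1/20,1/3]$. The weights $\omega_t$ differ from each other by $O(\theta^2)$.
\end{lemma}
\begin{IEEEproof}
Fix the chosen side and the chosen $p,s$. Up to a constant, the score \eqref{eq:score} of a decision of level $k$ is
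\[
z_0\psi(k)-\frac{\theta P}V(q-\hat q)^2-\frac{z_0}2\Bigl(r-\frac u{z_0}\Bigr)^2,\qquad\psi(k)=\frac\eta k-c_k,
\]
where $\eta=(P-A)/(Vz_0)\in[0.11\sigma_\ell,0.55\sigma_\ell]$. We have
\[
\psi(k)-\psi(k+1)=\frac{\eta-\sigma_{k+1}}{k(k+1)} .
\]
So $\psi(\ell)$ exceeds every other value, including $\psi(\infty)=0$, by at least $\sigma_\ell/(25\ell^2)$. At level $\ell$, rounding makes the two quadratic terms $O(\theta)\sigma_\ell/\ell^2$. Thus level $\ell$ is chosen.

Dividing the quadratic terms by $z_0a^2/2$ gives \eqref{eq:round} with $\omega=P/(2z_0V\sigma_\ell)$. The claims about $\omega$ follow from \eqref{eq:tuned}. The ranges of $q$ and $r$ do not bind, because $\abs{\hat q}\le0.6\theta$ and $\abs u\le1/4$.
\end{IEEEproof}

The next lemma shows that each choice of $m$ is fed back two slots later with a positive sign.

\begin{lemma}
\label{lem:memory}
For all $t,t'\ge KV$ of the same parity,
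\[
\abs{m_t-m_{t'}}\le9,\qquad\mu_{t+2}-\mu_{t'+2}=\tfrac12(m_t-m_{t'})+O(\theta).
\]
\end{lemma}
\begin{IEEEproof}
Let $\Delta$ denote the difference between slots $t$ and $t'$. A superscript $+$ advances both slots by one. Put
\[
W=\max\Bigl\{\frac{\abs{\Delta P}}\theta,\ \abs{\Delta A},\ \frac{3\abs{\Delta R}}{4\theta},\ \abs{\Delta S}\Bigr\}.
\]
Lemma \ref{lem:cycle} gives $W=O(1)$ and
\[
\Delta\hat q=\frac{\Delta R}{2\theta}+O(\theta^2)W,\qquad
\abs{\Delta q}\le\bigl(\tfrac23+O(\theta)\bigr)W+\frac2\ell .
\]
Substitute $p=A/P$ and $s=(1+\theta)S/P$ into \eqref{eq:alt}. The level and the $\beta_i$ cancel in the differences, leaving
\begin{align*}
\Delta P^+&=O(\theta^2)W,&\Delta A^+&=O(\theta)(W+1/\ell),\\
\Delta R^+&=-\theta\Delta S+O(\theta^2)W,&\Delta S^+&=-\Delta q+O(\theta)W.
\end{align*}
Therefore $W^+\le0.8W+2/\ell$. Once both slots are $O(\log\ell)$ past the time in Lemma \ref{lem:level}, we have $W\le11/\ell$. This gives $\abs{\Delta q}<10/\ell$, which is the first claim. It also gives
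\[
\Delta\hat q^{++}=-\tfrac12\Delta S^++O(\theta/\ell)=\tfrac12\Delta q+O(\theta/\ell).
\]
Multiplying by $\ell$ proves the second claim.
\end{IEEEproof}

Call $b$ \emph{regular} if, in each block, the distance from $2b_u$ to $a_k\mathbb Z$ is at least $a_k/k^2$ for all large $k$. The condition at level $k$ fails on a set of measure $O(1/k^2)$. By the Borel--Cantelli lemma, almost every $b$ is regular. Regularity implies $b_u\ne0$.

\begin{lemma}
\label{lem:swing}
Let $b$ be regular, and let $V$ be large enough depending on $b$. Consider any $\lfloor\theta V/4\rfloor$ consecutive slots after time $KV\log V$, and any real number $u^\circ$. At least half of these slots satisfy
\[
V\abs{u_t-u^\circ}\ge\kappa\sqrt V/\log^3V .
\]
\end{lemma}
\begin{IEEEproof}
i) \emph{$U_t$ moves slowly.} Rounding $U_t$ first and then choosing $m$ shows that the minimum in \eqref{eq:round} is at most $1/4+1/3$. So $\abs{n_t-U_t}\le0.8$. Also $\abs{m_t-\mu_t}\le1$.

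For large $V$, Lemma \ref{lem:basic} and \eqref{eq:sizes} give $\abs{U_t-u_t/a}\le\theta/8$. Thus $\abs{r_t-u_t}\le a$. By \eqref{eq:update},
\[
u_{t+1}-b_u=(1-1/V)(u_t-b_u)-(r_t-u_t)/V .
\]
After time $KV\log V$, it follows that $\abs{u_t-b_u}\le2a$ and $\abs{r_t-b_u}\le3a$. For any $t,t'$ among the given slots, we obtain
\begin{equation}
\label{eq:slow}
\abs{U_t-U_{t'}}\le\theta,\qquad\abs{n_t-n_{t'}}\le1 .
\end{equation}

ii) \emph{Switches are not reversed.} We claim that $m_t$ is monotone along the given slots of each parity. Otherwise, there are two successive changes in opposite directions, at slots $t<t'$. Then $m_t=m_{t'-2}$, and the nonzero integers $m_t-m_{t-2}$ and $m_t-m_{t'}$ have the same sign. Lemma \ref{lem:memory} gives $\mu_{t'}-\mu_t=\frac12(m_t-m_{t-2})+O(\theta)$. Hence
\[
(m_t-m_{t'})(\mu_{t'}-\mu_t)\ge0.4 .
\]
In \eqref{eq:round}, the pair $(m_t,n_t)$ is no worse than $(m_{t'},n_{t'})$ at slot $t$, and the reverse holds at slot $t'$. Add these two inequalities. The squared differences multiplying the weights are at most $100$, so $\omega_{t'}$ can be replaced by $\omega_t$ at a cost of $O(\theta^2)$. The result is
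\[
\omega_t(m_t-m_{t'})(\mu_{t'}-\mu_t)+(n_t-n_{t'})(U_{t'}-U_t)\le O(\theta^2).
\]
By \eqref{eq:slow}, the left side is at least $0.02-\theta$. This is impossible for small $\theta$, and the claim follows.

iii) \emph{Counting.} By Lemma \ref{lem:memory}, $m_t$ now changes at most $9$ times along each parity. By \eqref{eq:slow} and the parity constraint, $n_t$ changes only when $m_t$ does. So $n_t+n_{t+1}$ changes at most $18$ times over the given slots. Moreover, regularity gives
\[
V\abs{u_{t+2}-u_t}=\abs{2b_u-(n_t+n_{t+1})a}\ge a/\ell^2 .
\]
The values $Vu_t$ thus split into $O(1)$ arithmetic progressions, each with difference at least $a/\ell^2$ in magnitude. At most $O(1+H\ell^2/a)$ of them lie within $H$ of $Vu^\circ$. Take $H$ to be a small constant times $Va/\ell^2$, and use \eqref{eq:sizes}.
\end{IEEEproof}

\subsection{Convergence time}

\begin{theorem}
\label{thm:lower}
There are a problem with $I=12$ and $J=1$ satisfying the assumptions of Section \ref{sec:setup}, and a ball $\set B$, with the following properties. Condition \eqref{eq:growth} holds for every $b\in\set B$. For almost every $b\in\set B$, there is $\kappa>0$ such that, for all sufficiently small $\epsilon$,
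\[
T_b(\epsilon)\ge\frac{\kappa}{\epsilon^{1.5}\log^4(1/\epsilon)} .
\]
\end{theorem}
\begin{IEEEproof}
Use the problem above with its objective multiplied by $V_0$. A run with parameter $V$, after its multipliers are divided by $V_0$, is a run of the unscaled problem with parameter $V_0V$. The errors differ by the factor $V_0$, and quadratic growth is preserved. It therefore suffices to treat the unscaled problem for all $V\ge V_0$.

Let $b$ be regular. Suppose a run has $\err(t_0,t)\le\epsilon$ for all $t\ge N$, where $t_0<N$. Work in the block selected by \eqref{eq:tuned}.

i) \emph{$V$ is large.} Let $t\to\infty$ in \eqref{eq:errlow}. Lemma \ref{lem:level} gives $\epsilon\ge c_\ell$. By \eqref{eq:sizes},
\begin{equation}
\label{eq:Vlarge}
V\ge\frac{\kappa}{\epsilon\log^2(1/\epsilon)} .
\end{equation}
In particular, Lemma \ref{lem:swing} applies when $\epsilon$ is small.

ii) \emph{The transient cannot be skipped.} We claim that $N\ge\abs{b_u}V/6$. Otherwise, \eqref{eq:update} gives $\abs{u_{t_0}}\le\abs{b_u}/3$. By Lemma \ref{lem:contract}, some $t$ with $V\le t\le KV$ has $\abs{u_t-b_u}\le\abs{b_u}/3$. This $t$ exceeds $N$, and \eqref{eq:errlow} gives $\epsilon\ge\abs{b_u}/(3K)$. That is false for small $\epsilon$.

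iii) \emph{The oscillation must be averaged out.} Let $t_1=\lceil KV\log V\rceil\ge V$ be the time in Lemma \ref{lem:swing}. Apply that lemma with $u^\circ=u_{t_0}$ to the slots following $\max\{N,t_1\}$. Together with \eqref{eq:errlow}, it gives
\[
\epsilon\ge\frac{\kappa\sqrt V}{\max\{N,t_1\}\log^3V}.
\]
If $N\ge t_1$, the theorem follows from \eqref{eq:Vlarge}. If $N<t_1$, then $V\ge\kappa/(\epsilon^2\log^8(1/\epsilon))$. Part ii) then gives a bound on $N$ stronger than the one claimed.
\end{IEEEproof}

Theorems \ref{thm:general} and \ref{thm:lower} together show that $\log T_b(\epsilon)/\log(1/\epsilon)\to1.5$ on this problem, for almost every $b$. Lemma \ref{lem:swing} describes its steady state. For large $V$, the radius $O(1/\sqrt V)$ of the convergence set in \cite{SHN} is attained up to logarithmic factors, however long one waits. A restarted average of length $T$ then has error at least $\kappa\sqrt V/(T\log^3V)$ at half or more of the stopping times in each window covered by the lemma.

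The objective and constraint of this problem are piecewise linear. The remark in \cite{SHN} that such functions give a locally-polyhedral dual therefore needs a condition on the decision set, such as finiteness.

\subsection{Summary of Convergence Results}

Table \ref{tab:summary} collects the bounds. Each upper bound holds for every problem in its class, and each lower bound holds for one fixed problem in the class. All are for almost every $b\in\set B$.

\begin{table}[h]
\centering
\caption{Convergence Times under Almost Every Perturbation}
\label{tab:summary}
\begin{tabular}{|l|c|c|c|}
\hline
& General & Definable & Semialgebraic\\
\hline
Upper bound & $O(\epsilon^{-1.5})$ & $O(\epsilon^{-1}\log(1/\epsilon))$ & $O(\epsilon^{-1})$\\
\hline
Lower bound & $\Omega(\epsilon^{-1.5}/\log^4(1/\epsilon))$ & $\Omega(\epsilon^{-1})$ & $\Omega(\epsilon^{-1})$\\
\hline
\end{tabular}
\end{table}

\section{CONCLUSION}
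\label{sec:conclusion}

We studied the constant-stepsize dual subgradient algorithm with delayed averaging on randomly perturbed problems that satisfy a Slater condition. Almost surely, its convergence exponent is at most $1.5$, and it is at most $1$ for definable data. Both exponents are attained. The exponent $1.5$ is forced by a deterministic oscillation in a single problem of fixed dimension. The lower bound concerns this algorithm and uniform averages that must remain $\epsilon$-optimal. It does not rule out better accuracy from other algorithms, from weighted averages, or at isolated stopping times. The exact logarithmic factor and the smallest dimension in which the exponent $1.5$ occurs remain open.

\end{document}
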